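\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\vb}{\vspace{2mm}}
\newcommand{\DD}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\VAR}{{\mathbb V}{\rm ar}}
\newcommand{\ERR}{{\mathcal E}}
\newcommand{\GEN}{{\mathcal L}}

\begin{document}

\title[Variance bounds for a modulated queue with feedback]
{Sharp variance bounds for a Markov-modulated\\ infinite-server queue with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Molecules are produced one at a time, at a rate set by a background process with $d$ states, and decay independently at a fixed rate $\mu$. We let the transition rates of the background process be affine functions, with nonnegative coefficients, of the number of molecules $M$, and determine how far this feedback can reduce the stationary fluctuations. If the background process makes on average at most $\kappa\mu N$ transitions per unit time, then the infimum of $\E(M-N)^2$ is asymptotic to
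\[
N\min_{0\le h\le d-1}\frac{1+2h^2/\kappa}{1+h}
\]
whenever this quantity tends to infinity. The lower bound is non-asymptotic and uniform in all rate constants. In particular, $\VAR\,M\ge(1-o(1))\,\E M/d$ as $\E M/d\to\infty$, at any speed of the background process. For a promoter with a fixed number $\ell$ of binding sites, the optimal variance-to-mean ratio at large mean is $1/(\ell+1)$ under detailed balance, and $2^{-\ell}$ without it.
\end{abstract}

\maketitle

\section{Introduction}

The number of copies of a gene product in a cell fluctuates for two reasons: molecules are made and degraded at random times, and the promoter of the gene moves at random between states of different activity. Many genes counteract these fluctuations by letting the product bind to its own promoter. The promoter is then both a source of noise and the device that should remove it, and it is a basic question how much can be gained in this way.

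Writing $M(t)$ for the number of molecules and $J(t)$ for the state of the promoter, one has
\[
M(t)=M(0)+Y_1\left(\int_0^t\lambda_{J(s)}\DD s\right)-Y_2\left(\mu\int_0^tM(s)\DD s\right),
\]
with $Y_1$ and $Y_2$ independent unit-rate Poisson processes. When the \emph{background process} $J(\cdot)$ is an autonomous Markov chain on $d$ states, this is the Markov-modulated infinite-server queue. Anderson, Blom, Mandjes, Thorsdottir and De Turck \cite{ABMTT} proved a functional central limit theorem for it, with arrival rates of order $N$ and background rates of order $N^\alpha$. For $\alpha>1$ the variance is asymptotically Poissonian, while for $\alpha<1$ it is of order $N^{2-\alpha}$ and involves the deviation matrix of $J(\cdot)$. In this model the stationary variance is never smaller than the mean.

\vb

In this paper we close the loop: $J(\cdot)$ jumps from $i$ to $j$ at a rate $q_{ij}(M(t))$. The principal example is first-order mass-action kinetics, $q_{ij}(n)=a_{ij}+b_{ij}n$ with $a_{ij},b_{ij}\ge0$. We ask how closely the stationary $M$ can be held to a target level $N$, when the transition graph and all rate constants may be chosen freely. Two resources are limited: the \emph{size} $d$ of the background process, and its \emph{speed}, which is at most $\kappa\mu N$ transitions per unit time on average.

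Our main result is that, for these kinetics, the infimum of $\E(M-N)^2$ is asymptotic to $v:=NF(d,\kappa)$ whenever $v\to\infty$, where
\begin{equation}\label{eq:Fexp}
F(d,\kappa)=
\begin{cases}
\dfrac{2}{1+\sqrt{1+\kappa/2}},&\kappa\le2(d^2-1),\\[3ex]
\dfrac1d+\dfrac{2(d-1)^2}{d\kappa},&\kappa\ge2(d^2-1).
\end{cases}
\end{equation}
Both $d$ and $\kappa$ may vary with $N$. The lower bound reads $\E(M-N)^2\ge v-Cv^{8/9}$, with an absolute constant $C$. In particular, every such system, however fast, satisfies
\begin{equation}\label{eq:floor}
\frac{\VAR\,M}{\E M}\ge\frac1d\left(1-C\Big(\frac d{\E M}\Big)^{1/9}\right).
\end{equation}
The left-hand side is known as the Fano factor. A version of \eqref{eq:floor} holds for nondecreasing rates of higher kinetic order, and in it only the states that respond to $M$ are counted. We also determine what is lost by imposing detailed balance on the promoter. With a fixed number $\ell$ of binding sites and $N\to\infty$, the optimal Fano factor is $1/(\ell+1)$ under detailed balance, and $2^{-\ell}$ without it. The precise statements are Thms.\ \ref{thm:lower} and \ref{thm:sharp}.

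The intuition behind \eqref{eq:Fexp} is as follows. If the averaged arrival rate behaves as $n^{-h}$ near $n=N$, then deviations of $M$ relax at rate $(1+h)\mu$. With $d$ states one can only have $h\le d-1$. Moreover, the switching that produces the slope $h$ adds at least $4h^2\mu N/\kappa$ to the infinitesimal variance $2\mu N$ of the arrivals and departures; this is the deviation-matrix term of \cite{ABMTT}. The resulting Ornstein--Uhlenbeck process has variance at least $N(1+2h^2/\kappa)/(1+h)$, and minimizing over $h$ gives \eqref{eq:Fexp}. This reasoning does not prove a lower bound. It fixes the background process before $N$ is sent to infinity, whereas a competing design may use many timescales, rare states with huge arrival rates, or a number of states that grows with $N$. Our proof therefore uses no diffusion limit. We compare the stationary distribution with its translate by one molecule, and bound a truncated Fisher information directly from the balance equations.

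\vb

We briefly discuss the relation with earlier work. Central limit theorems for multiscale networks with feedback are given in \cite{KKP}. The reduction of the variance by a factor $1+h$ is classical in the linear noise approximation \cite{PAU,TVO}. For two-state promoters, the conflict between feedback strength and switching noise was studied in \cite{GLE}, and exact stationary distributions are available \cite{GSN,KPK}. Lestas, Vinnicombe and Paulsson \cite{LVP} showed, with the controlled species modelled as a diffusion, that its variance decreases at best as the inverse square root of the number of signalling events; see \cite{HT} for the associated optimal linear filter. The first line of \eqref{eq:Fexp} is a law of this type. The bounds of \cite{LVP} do not involve the size of the controller, and they vanish as its speed grows. Exact inequalities that relate the Fano factors of different species are proved in \cite{AND}.

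The closest work on the role of size is that of Owen and Horowitz \cite{OH}. They consider a Markov chain in which some rates are proportional to a \emph{fixed external} concentration, and bound the logarithmic sensitivity of its stationary averages by the number of states that respond to this concentration. They also show that $\ell$ binding sites permit a sensitivity of $2^\ell-1$, against $\ell$ under detailed balance. Our results show that the same numbers govern the fluctuations of the closed loop, where the concentration is random and no separation of timescales is assumed. Our construction for $2^{-\ell}$ is an adaptation of their `nested hysteresis'. As for methods, ordering states by a likelihood ratio and balancing the flow across the resulting cuts goes back to Hellman and Cover \cite{HC}, and bounding a variance by comparison with a translate is the idea behind the inequalities of \cite{BZ,CR}.

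\vb

Section \ref{sec:model} specifies the model and the three sets of assumptions that we treat. Section \ref{sec:back} estimates the contribution of the background process at a single level of $M$, and Section \ref{sec:lower} sums these estimates to obtain the lower bounds. Matching constructions follow in Section \ref{sec:upper}. Section \ref{sec:disc} returns to the scaling of \cite{ABMTT} and to the two-state case.

\section{The model and mathematical tools}\label{sec:model}

{\it Model.} Let $E$ be a set of $d<\infty$ states. We consider the Markov chain $(M(t),J(t))$ on ${\mathbb Z}_{\ge0}\times E$ with the following transitions, where $\lambda_i\ge0$ and $\mu>0$:
\[
\begin{array}{|c|c|c|}\hline
\text{Transition}&\text{Intensity}&\text{Description}\\\hline
(n,i)\to(n,j),\ j\ne i&q_{ij}(n)&\text{Background jump}\\
(n,i)\to(n+1,i)&\lambda_i&\text{Arrival}\\
(n,i)\to(n-1,i)&\mu n&\text{Departure}\\\hline
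\end{array}
\]
The chain is assumed to be irreducible. Since $M(\cdot)$ is dominated by an M/M/$\infty$ queue, there is a unique stationary distribution, and it has finite moments of all orders. We let $(M,J)$ have this distribution, and put
\[
p_i(n):=\PP(M=n,J=i)>0,\qquad P(n):=\PP(M=n),\qquad K:=\E\sum_{j\ne J}q_{Jj}(M).
\]
Thus $K$ is the mean number of background jumps per unit time.

\vb

{\it Kinetics.} We say that state $i$ has \emph{order} $r_i\in{\mathbb Z}_{\ge0}$ if
\begin{equation}\label{eq:order}
q_{ij}(n)\le q_{ij}(n+1)\le\frac{n+1}{n+1-r_i}\,q_{ij}(n)\qquad\text{for all }j\ne i,\ n\ge r_i.
\end{equation}
This covers mass-action rates of order at most $r_i$ and increasing Hill functions with exponent at most $r_i$. A model is called \emph{affine} if $q_{ij}(n)=a_{ij}+b_{ij}n$ with $a_{ij},b_{ij}\ge0$; all its states then have order one.

The background process satisfies \emph{detailed balance with $\ell$ sites} if there are weights $m_i>0$ and integers $0\le\ell_i\le\ell$ such that
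\begin{equation}\label{eq:db}
\Gamma_{ij}(n):=m_in^{\ell_i}q_{ij}(n)\quad\text{is symmetric in $i,j$, for every }n\ge1.
\end{equation}
Here $\ell_i$ is to be thought of as the number of occupied sites in state $i$. The condition concerns the background process with $n$ held fixed; the pair $(M,J)$ need not be reversible.

\vb

{\it Three cases.} For $\kappa>0$ define
\begin{equation}\label{eq:F}
F(d,\kappa):=\min_{0\le h\le d-1}\frac{1+2h^2/\kappa}{1+h}.
\end{equation}
Differentiation shows that this equals \eqref{eq:Fexp}, and that the minimizer is $h_\star=\min\{d-1,\kappa F/4\}$, with $F=F(d,\kappa)$. Since $(1+h_\star)F=1+2h_\star^2/\kappa$, it follows that
\begin{equation}\label{eq:hstar}
2h_\star^2/\kappa\le h_\star F/2\le1.
\end{equation}
Fix a real target level $N>0$. We treat three sets of assumptions, each with its own number $F\in(0,1]$.

\begin{itemize}
\item {\it Case 1 (size).} State $i$ has order $r_i$. With $H:=\sum_ir_i-\min_ir_i$, we put $F:=1/(1+H)$.
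\item {\it Case 2 (size and speed).} All states have order one, and $K\le\kappa\mu N$. We put $F:=F(d,\kappa)$.
\item {\it Case 3 (detailed balance).} All states have order one, and \eqref{eq:db} holds. We put $F:=1/(1+\ell)$.
\end{itemize}

\vb

{\it Balance equations.} By rescaling time we take $\mu=1$ in all proofs. The net stationary flow out of $(n,i)$ due to arrivals and departures is
\[
R_i(n):=\lambda_i\big(p_i(n)-p_i(n-1)\big)+np_i(n)-(n+1)p_i(n+1).
\]
Balance at a single state, and across the cut between levels $n$ and $n+1$, gives
\begin{align}
R_i(n)&=\sum_{j\ne i}\big(p_j(n)q_{ji}(n)-p_i(n)q_{ij}(n)\big),\label{eq:bal}\\
\sum_i\lambda_ip_i(n)&=(n+1)P(n+1).\label{eq:level}
\end{align}
Our main tool is the likelihood ratio of the translated distribution,
\[
w_i(n):=\frac{p_i(n+1)}{p_i(n)},\qquad u_i(n):=w_i(n)-1.
\]
With $S_i(n):=R_i(n+1)-w_i(n)R_i(n)$, direct substitution yields, for $n\ge1$,
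\begin{align}
R_i(n)&=\lambda_ip_i(n-1)u_i(n-1)-(n+1)p_i(n)u_i(n)-p_i(n),\label{eq:R}\\
S_i(n)&=\lambda_ip_i(n-1)\big(w_i(n)-w_i(n-1)\big)\label{eq:S}\\
&\quad+(n+1)p_i(n+1)\big(w_i(n)-w_i(n+1)\big)-p_i(n+1)u_i(n+1).\notag
\end{align}
Throughout, $x^+:=\max\{x,0\}$ and $x^-:=\max\{-x,0\}$, and $|B|$ is the Lebesgue measure of a set $B\subset{\mathbb R}$.

\section{An estimate for the background process}\label{sec:back}

In this section we work at one level $n$ close to $N$. The aim is an inequality in which the individual rates $q_{ij}$ no longer appear. We use the notation
\[
v:=NF,\qquad I:=1/v,\qquad a:=1/N,\qquad\delta:=v^{-1/9},\qquad\eta:=\delta^4,
\]
so that $a=FI$ and $I=\delta\eta^2$. In this section and the next, $C$ and the constants in $O(\cdot)$ are absolute in Cases 1 and 2, and depend only on $d$ in Case 3. We assume that $v$ exceeds a sufficiently large constant of the same kind.

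To treat the cases together, we introduce parameters $A$, $G$ and $s$:
\[
\begin{array}{|c|c|c|c|}\hline
&A&G&s\\\hline
\text{Case 1}&Ha&0&0\\
\text{Case 2}&\theta(d-1)a&\kappa(1-\theta)^2a^2/8&1/2\\
\text{Case 3}&\ell a&0&0\\\hline
\end{array}
\]
Here $\theta:=1-4h_\star/(\kappa F)\in[0,1]$; note that $\theta>0$ forces $h_\star=d-1$. In each case
\begin{equation}\label{eq:root}
I^2=(a+A)I+G,\qquad\text{and hence}\quad a+A\le I.
\end{equation}
This is immediate in Cases 1 and 3. In Case 2, the right-hand side of the identity divided by $I^2$ equals $F+\theta h_\star F+2h_\star^2/\kappa=(1+h_\star)F-2h_\star^2/\kappa=1$.

Let $T:=[1-\eta,1+\eta]$ and $\zeta:=1/(1+sa)$. Let $c_i(n)$ be the point of $[-\eta,\eta]$ nearest to $u_i(n)$, and define
\begin{equation}\label{eq:V}
V_n(t):=\sum_{i:\,w_i(n)>t}\big(\zeta R_i(n+1)-tR_i(n)\big).
\end{equation}
We wish to bound $\int_TV_n(t)\DD t$ from above. Fix $n$ with $|n-N|\le2\delta v$, so that $n=N(1+O(\delta))$, and drop the argument $n$ where possible. Put $\rho_{ij}:=q_{ij}(n+1)/q_{ij}(n)$, with $0/0:=1$. By \eqref{eq:bal} at levels $n$ and $n+1$,
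\begin{equation}\label{eq:Vedge}
V_n(t)=\sum_{i\ne j}p_iq_{ij}\,(\zeta\rho_{ij}w_i-t)\big(1_{\{w_j>t\}}-1_{\{w_i>t\}}\big).
\end{equation}
The two representations play different roles. From \eqref{eq:Vedge} we shall see that $V_n$ is positive only on a small set, and from \eqref{eq:V} that it cannot be large there.

Call numbers $(\tau_i)_{i\in E}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le\tau_i\le\min\{(1+C\delta)A,\ c_i+\eta\},\qquad\tau_i=0\ \text{ if }\ u_i>\eta+CI.
\end{equation}

\begin{lemma}\label{lem:cut}
Suppose that $\{t\in[1-\eta,1+2\eta]:V_n(t)>0\}$ has measure $O(I)$, and let $B\subset T$ satisfy $|B|\le(1+O(\delta))A$. Then there are admissible $\tau_i$ such that
\[
\int_BV_n(t)\DD t\le\sum_i\tau_iS_i^++CI^2\sum_i|R_i|.
\]
\end{lemma}

\begin{proof}
For $t\in B$ let $t'$ be the smallest number in $[t,\infty)$ with $V_n(t')\le0$. It exists because $V_n$ is right-continuous, and the hypothesis gives $t'-t\le CI$. The $i$th summand in \eqref{eq:V} equals $\zeta S_i+(\zeta w_i-t)R_i$, and $0\le1-\zeta\le I$. Hence
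\begin{align*}
V_n(t)\le V_n(t)-V_n(t')
&=\sum_{t<w_i\le t'}\big(\zeta S_i+(\zeta w_i-t)R_i\big)+(t'-t)\sum_{w_i>t'}R_i\\
&\le\sum_{t<w_i\le t'}S_i^++CI\sum_i|R_i|.
\end{align*}
Integrate over $B$ and put $\tau_i:=|\{t\in B:t<w_i\le t'\}|$. These numbers are admissible, since $\tau_i\le|B|$, $|\{t\in T:t<w_i\}|=c_i+\eta$, and $t'\le1+\eta+CI$.
\end{proof}

If $d=1$ then $V_n=0$, so let $d\ge2$. We now consider the three cases in turn.

\subsection*{Case 1: size}
Here $\zeta=1$. Since $r_i\le H\le N/v$, condition \eqref{eq:order} gives $0\le\rho_{ij}-1\le(1+C\delta)r_ia$. The $(i,j)$ term of \eqref{eq:Vedge} can be positive only if $w_i\le t<w_j$ and $t<\rho_{ij}w_i$. For $t\le1+2\eta$, this confines $t$ to an interval with left endpoint $w_i$ and length $(1+C\delta)r_ia$. A state that maximizes $w_i$ contributes no interval. Thus $V_n$ is positive on a subset of $[1-\eta,1+2\eta]$ of measure at most $(1+C\delta)Ha$. We apply Lemma \ref{lem:cut} with $B=\{t\in T:V_n(t)>0\}$; the integral over $T\setminus B$ is nonpositive.

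\subsection*{Case 2: size and speed}
Now $1\le\rho_{ij}\le1+1/n$, and the factor $\zeta$ centers this range: for $0\le t\le1+2\eta$,
\[
\big|1-1/(\zeta\rho_{ij})\big|\,t\le b:=(1+C\delta)a/2.
\]
The $(i,j)$ term of \eqref{eq:Vedge} vanishes unless $t$ lies between $w_i$ and $w_j$, and it is at most
\begin{equation}\label{eq:tent}
(1+C\delta)\,p_iq_{ij}\,\big(b-|t-w_i|\big)^+.
\end{equation}
Let $B$ consist of those $t\in T\cap[\min_iw_i,\max_iw_i]$ that are at distance less than $\theta b$ from some $w_i$. Then $|B|\le2\theta b(d-1)=(1+C\delta)A$. If $\theta=0$, then $B$ is empty and we take $\tau_i=0$. If $\theta>0$, then $(d-1)a=h_\star FI\le2I$ by \eqref{eq:hstar}. By \eqref{eq:tent}, the set in the hypothesis of Lemma \ref{lem:cut} has measure at most $2b(d-1)=O(I)$, so the lemma applies to $B$.

On $T\setminus B$, the $(i,j)$ term is supported on one side of $w_i$, at distance at least $\theta b$. Integrating \eqref{eq:tent} therefore gives
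\[
\int_{T\setminus B}V_n(t)\DD t\le G_n:=(1+C\delta)\frac{(1-\theta)^2a^2}{8}\sum_{i\ne j}p_i(n)q_{ij}(n).
\]
As $K\le\kappa N$, we have $\sum_nG_n\le(1+C\delta)NG$.

\subsection*{Case 3: detailed balance}
Again $\zeta=1$. Put $\tilde w_i:=w_i(1+1/n)^{-\ell_i}$, and let $\tilde V_n(t)$ be the sum \eqref{eq:V} taken over $\{i:\tilde w_i>t\}$. The numbers $\tau_i:=|T\cap[\tilde w_i,w_i)|$ are admissible, and
\begin{align*}
\int_T\big(V_n(t)-\tilde V_n(t)\big)\DD t&=\sum_i\int_{T\cap[\tilde w_i,w_i)}\big(S_i+(w_i-t)R_i\big)\DD t\\
&\le\sum_i\tau_iS_i^++CI^2\sum_i|R_i|.
\end{align*}
To bound $\tilde V_n$, let $\varphi_i:=p_i(n)/(m_in^{\ell_i})$; the same quantity at level $n+1$ is $\tilde w_i\varphi_i$. The net flow from $i$ to $j$ at level $n$ is $\Phi_{ij}:=\Gamma_{ij}(n)(\varphi_i-\varphi_j)$. Also, $\Gamma_{ij}(n+1)=(1+\varepsilon_{ij})\Gamma_{ij}(n)$ with $0\le\varepsilon_{ij}\le CI$. By \eqref{eq:bal}, for $t\in T$,
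\begin{align*}
\tilde V_n(t)&=\sum_{\tilde w_i\le t<\tilde w_j}\Big(\varepsilon_{ij}t\,\Phi_{ij}-\Gamma_{ij}(n+1)\big(\varphi_i(t-\tilde w_i)+\varphi_j(\tilde w_j-t)\big)\Big)\\
&\le\sum_{i\ne j}\Phi_{ij}^+\,\big(CI-|t-\tilde w_i|\big)^+,
\end{align*}
where we used $\Gamma_{ij}(n+1)\varphi_i\ge\Phi_{ij}^+$. All net flows out of the set $\{k:\varphi_k\ge\varphi_i\}$ are nonnegative, so \eqref{eq:bal} also gives $\Phi_{ij}^+\le\sum_k|R_k|$. Hence $\int_T\tilde V_n(t)\DD t\le Cd^2I^2\sum_k|R_k|$.

\vb

Taking $G_n=0$ in Cases 1 and 3, we have proved the following.

\begin{proposition}\label{prop:level}
In each of the three cases, and for each $n$ with $|n-N|\le2\delta v$, there are admissible $\tau_i(n)$ and a number $G_n\ge0$ such that
\[
\int_TV_n(t)\DD t\le\sum_i\tau_i(n)S_i(n)^++CI^2\sum_i|R_i(n)|+G_n,
\]
where $\sum_nG_n\le(1+C\delta)NG$.
\end{proposition}

\section{A lower bound for the fluctuations of $M$}\label{sec:lower}

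We now show that $\sigma^2:=\E(M-N)^2$ is at least $(1-C\delta)v$. We may assume that $\sigma^2\le v$. Summing Prop.\ \ref{prop:level} over a window of levels will give an upper bound on a Fisher information, which we then convert into a lower bound on $\sigma^2$.

\subsection*{The window}
By Chebyshev's inequality and averaging, there are integers $n_-<N<n_+$ with $\delta v\le|n_\pm-N|\le2\delta v$ and
\begin{equation}\label{eq:ends}
\PP(|M-n_\pm|\le3)\le Cv/(\delta v)^3=CI^2/\delta^3.
\end{equation}
Let $W$ be the set of states $x=(n,i)$ with $n_-\le n\le n_+$. We write $p_x,w_x,u_x,c_x,\tau_x$ for the values at $x$, and put $\lambda_x:=\lambda_i$ and $z_x:=u_x-c_x$. Define the truncated Fisher informations
\[
I_1:=\frac1N\sum_{x\in W}\lambda_xp_xu_xc_x,\qquad I_2:=\sum_{x\in W}p_xu_xc_x.
\]
Both are nonnegative. Errors will be measured in units of
\[
\ERR:=\delta NI(I+I_1+I_2).
\]
We have $|z_x|\le|u_x|\le\eta+u_xc_x/\eta$ and $c_x^2\le u_xc_x$. Together with \eqref{eq:level} and $I=\delta\eta^2$, this gives
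\begin{equation}\label{eq:err}
I^2\sum_{x\in W}(\lambda_x+N)p_x\big(|u_x|+|z_x|+c_x^2/\eta^2\big)=O(\ERR).
\end{equation}
By \eqref{eq:level} and \eqref{eq:ends}, we also have
\begin{equation}\label{eq:bdry}
\eta\sum_{|n-n_\pm|\le2}\ \sum_i(\lambda_i+N)p_i(n)=O(\delta NI^2)=O(\ERR).
\end{equation}
This bounds the boundary terms in the summations by parts \eqref{eq:parts} and \eqref{eq:slopes} below.

\subsection*{Summing over the levels}
By an \emph{edge} $e=(x,y)$ we mean an arrival (type $m=1$) or a departure (type $m=2$) from $x\in W$ to $y\in W$. For $x=(n,i)$, its stationary flow is $f_e=\lambda_ip_x$ or $f_e=np_x$, respectively. The flow along the same transition one level higher is $\rho_ew_xf_e$, where $\rho_e=1$ or $\rho_e=1+1/n$. By \eqref{eq:level} and Chebyshev's inequality,
\begin{equation}\label{eq:mass}
\sum_{e\text{ of type }m}f_e=N(1+O(\delta)),\qquad m=1,2.
\end{equation}

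The integral $\int_TV_n(t)\DD t$ is a linear combination of the $R_i(n+1)$ and the $R_i(n)$. The coefficients are $\zeta\int_T1_{\{t<w_i(n)\}}\DD t$ and $-\int_Tt1_{\{t<w_i(n)\}}\DD t$, both of which are $O(\eta)$. Since $R_i(n)$ is a net outflow along edges, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{n_-<n<n_+}\int_TV_n(t)\DD t=-\sum_ef_e\int_{1+c_x}^{1+c_y}(\zeta\rho_ew_x-t)\DD t+O(\ERR).
\end{equation}
On the other hand, we may sum Prop.\ \ref{prop:level} over the same levels. By \eqref{eq:R} and \eqref{eq:err}, the terms $I^2|R_i(n)|$ contribute $O(\ERR)$. So does the last term of \eqref{eq:S}, because $\tau_y\le CI\le CNI^2$. The other two terms of \eqref{eq:S} are of the form $f_e(w_y-w_x)$, for the two edges that enter $y=(n,i)$. The left-hand side of \eqref{eq:parts} is therefore at most
\[
\sum_ef_e\tau_y(w_y-w_x)^++NG+O(\ERR).
\]
Put $\Delta_e:=c_y-c_x$ and $\xi_e:=\zeta\rho_e-1$. If $z_x\ne0$, then $c_x$ is the endpoint of $[-\eta,\eta]$ with the sign of $z_x$, so that $z_x\Delta_e=-|z_x\Delta_e|$. Evaluating the integral in \eqref{eq:parts}, we arrive at
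\begin{equation}\label{eq:master}
0\le\sum_ef_e\Theta_e+NG+O(\ERR),
\end{equation}
where
\[
\Theta_e:=\xi_e(1+c_x)\Delta_e-\tfrac12\Delta_e^2-(1+\xi_e)|z_x\Delta_e|+\tau_y(w_y-w_x)^+.
\]

\subsection*{A bound on the Fisher information}
For an edge between $(n,i)$ and $(n+1,i)$, in either direction, let $k_e:=c_i(n)-c_i(n+1)$. Put $\omega_e:=w_i(n)$ for the arrival and $\omega_e:=N/(n+1)$ for the departure, so that $f_e\omega_e$ equals $\lambda_ip_i(n+1)$ or $Np_i(n+1)$. As $p_i(n+1)-p_i(n)=p_i(n)u_i(n)$, another summation by parts gives
\begin{equation}\label{eq:slopes}
\sum_{e\text{ of type }m}f_e\omega_ek_e=NI_m+O(\delta NI^2),\qquad m=1,2.
\end{equation}
It thus remains to bound $\Theta_e$ by an affine function of $\omega_ek_e$. Define
\[
\gamma_1:=I-sa,\qquad\gamma_2:=I-(1-s)a-A,\qquad\gamma_m':=\gamma_m+\sqrt\delta\,I.
\]
By \eqref{eq:root},
\begin{equation}\label{eq:gamma}
0\le\gamma_m\le I,\qquad(\gamma_1+\gamma_2)I=I^2+G.
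\end{equation}

\begin{lemma}\label{lem:edge}
For every edge $e=(x,y)$ of type $m$,
\[
\Theta_e+\gamma_m'(\omega_ek_e-I)\le\tfrac12I^2-\gamma_mI+CI^2\big(\delta+|z_x|+c_x^2/\eta^2\big).
\]
\end{lemma}

\begin{proof}
We drop the subscript $e$, and start from $(w_y-w_x)^+\le\Delta^++z_y^++z_x^-$. If $z_y>0$, then $c_y=\eta$. If $z_x<0$, then $c_x=-\eta$, so that $\tau_y\le c_y+\eta=\Delta$. Hence \eqref{eq:adm} gives
\[
\tau_yz_y^+\le CI^2(c_x^2+\Delta^2)/\eta^2,\qquad\tau_yz_x^-\le\min\{CI,|\Delta|\}\,|z_x|.
\]
Furthermore $|k|=|\Delta|$ and $|\omega-1|\le C\delta+|z_x|$, so that
\[
\gamma_m'\omega k\le\gamma_m'k+C\delta I|k|+2I|z_x\Delta|.
\]
Since $|\xi|\le CI$, the terms that contain $z_x$ add up to at most
\[
|z_x|\big(\min\{CI,|\Delta|\}-(1-CI)|\Delta|\big)\le CI^2|z_x|.
\]

For an arrival, $\Delta=-k$ and $\xi=-sa+O(\delta I)$. For a departure, $\Delta=k$ and $\xi=(1-s)a+O(\delta I)$. In both cases, using $k^+=k+k^-$ in the second,
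\[
\xi(1+c_x)\Delta+\tau_y\Delta^+\le(I-\gamma_m)k+Ak^-+C\delta I|k|.
\]
Apart from $CI^2(|z_x|+c_x^2/\eta^2)$, the left-hand side in the lemma is therefore at most
\[
\tfrac12I^2-\gamma_mI-\tfrac12(k-I)^2+Ak^-+\sqrt\delta\,I(k-I)+C\delta(I^2+k^2).
\]
We have $Ak^-\le Ik^-\le(k-I)^2/4$. For small $\delta$, each of the last two terms is at most $(k-I)^2/8+C\delta I^2$. This proves the claim.
\end{proof}

Multiply the inequality of Lemma \ref{lem:edge} by $f_e$ and sum over all edges. By \eqref{eq:err}, \eqref{eq:mass}, \eqref{eq:slopes} and \eqref{eq:gamma},
\[
\sum_ef_e\Theta_e+N\sum_{m=1}^2\gamma_m'(I_m-I)\le-NG+O(\ERR).
\]
Comparing this with \eqref{eq:master}, we find that
\begin{equation}\label{eq:fisher0}
\sum_{m=1}^2\gamma_m'(I_m-I)\le C\delta I(I+I_1+I_2).
\end{equation}
Suppose that $I_1\ge I$ and $I_2\ge I$. As $\gamma_m'\ge\sqrt\delta\,I$, Eqn.\ \eqref{eq:fisher0} first shows that $I_1+I_2\le3I$ for small $\delta$. Its right-hand side is then $O(\delta I^2)$, while $\gamma_1'+\gamma_2'\ge I$. We conclude that
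\begin{equation}\label{eq:fisher}
\min\{I_1,I_2\}\le(1+C\delta)I,
\end{equation}
and this trivially also holds if $I_1<I$ or $I_2<I$.

\subsection*{From information to variance}
Let $g$ be the odd function with $g(t)=\min\{t,(\eta v-t)^+\}$ for $t\ge0$, and put $\psi(n):=-Ig(n-N)$. Then $|\psi|\le\eta/2$, and $\psi$ vanishes outside $(n_-,n_+)$. By considering $|u_x|\le\eta$ and $|u_x|>\eta$ separately, we see that
\[
u_xc_x\ge2u_x\psi(n)-\psi(n)^2\qquad\text{for }x=(n,i).
\]
Put $\nu_1(n):=N^{-1}\sum_i\lambda_ip_i(n)$ and $\nu_2(n):=P(n)$. It follows that
\begin{align*}
I_m&\ge\sum_n\Big(2\big(\nu_m(n+1)-\nu_m(n)\big)\psi(n)-\nu_m(n)\psi(n)^2\Big)\\
&=\sum_n\nu_m(n)\Big(2\big(\psi(n-1)-\psi(n)\big)-\psi(n)^2\Big).
\end{align*}
The difference $\psi(n-1)-\psi(n)$ lies in $[-I,I]$, and it equals $I$ if $|n-N|\le\eta v/2-1$. Also $\psi(n)^2\le I^2(n-N)^2$, and
\[
\PP\big(|M-N|>\eta v/2-2\big)\le CI/\eta^2=C\delta.
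\]
For $m=1$ we note in addition that $\nu_1(n)=(1+O(\delta))P(n+1)$ on the window, by \eqref{eq:level}, and that $\E(M-1-N)^2\le(\sigma+1)^2\le\sigma^2+C\delta v$. For both values of $m$ we thus obtain
\[
I_m\ge2I-I^2\sigma^2-C\delta I.
\]
Together with \eqref{eq:fisher}, this yields $\sigma^2\ge(1-C\delta)v$.

\vb

For bounded $v$ this inequality holds trivially after enlarging $C$. We have thus established our first main result.

\begin{theorem}\label{thm:lower}
For every model of Section \ref{sec:model} and every $N>0$,
\[
\E(M-N)^2\ge v-Cv^{8/9}
\]
in each of the following situations.
\begin{enumerate}
\item State $i$ has order $r_i$ for each $i$, and $v=N/(1+\sum_ir_i-\min_ir_i)$.
\item All states have order one, $K\le\kappa\mu N$, and $v=NF(d,\kappa)$.
\item All states have order one, the background process satisfies detailed balance with $\ell$ sites, and $v=N/(1+\ell)$.
\end{enumerate}
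The constant $C$ is absolute in {\rm(1)} and {\rm(2)}, and depends only on $d$ in {\rm(3)}.
\end{theorem}

Taking $N=\E M$ gives bounds on $\VAR\,M$. In particular, part (1) with all $r_i=1$ is \eqref{eq:floor}. States whose exit rates do not depend on $M$ have order zero, so adding any number of them does not lower the bound below $N/(1+\sum_ir_i)$ to leading order.

\section{Background processes that attain the bounds}\label{sec:upper}

We first construct affine models on a fixed state space, and then models whose size grows with $N$. Constants in this section may depend on the fixed data of the construction.

\subsection{A fixed number of states}
Let $(f_{ij})_{i\ne j}$ be an irreducible circulation on $E$, that is, $f_{ij}\ge0$ and $\sum_jf_{ij}=\sum_jf_{ji}$, with strongly connected support. For $\chi:E\to{\mathbb R}$, put
\[
e_i:=\sum_jf_{ij}(\chi_j-\chi_i),\qquad h:=\sum_{i,j}f_{ij}(\chi_i-\chi_j)^+,\qquad\Sigma:=\sum_{i,j}f_{ij}(\chi_i-\chi_j)^2.
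\]
Note that $\sum_ie_i=0$. Assume that $\sum_ie_i^+<1$, and pick a probability vector $\pi$ with $\pi_i>e_i^+$ for all $i$. We define an irreducible affine model by $\mu=1$ and
\[
\lambda_i:=N\Big(1-\frac{e_i}{\pi_i}\Big),\qquad
q_{ij}(n):=\begin{cases}nf_{ij}/\pi_i,&\chi_j<\chi_i,\\Nf_{ij}/\pi_i,&\chi_j\ge\chi_i.\end{cases}
\]

\begin{lemma}\label{lem:fixed}
As $N\to\infty$,
\[
\E(M-N)^2=N\,\frac{1+\Sigma/2}{1+h}+O(\sqrt N),\qquad K=N\sum_{i,j}f_{ij}+O(\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $\GEN$ be the generator, $X:=M-N$ and $Y:=X+\chi_J$. With $h_i:=\pi_i^{-1}\sum_jf_{ij}(\chi_i-\chi_j)^+\ge0$, the rates have been chosen such that
\[
\GEN Y=-(1+h_J)X.
\]
The jumps of $Y$ are bounded and occur at rate $O(N+|X|)$. Hence $\GEN(Y^4)\le-X^4+CN(1+X^2)$, and taking expectations gives $\E X^4=O(N^2)$.

The generator $Q$ with off-diagonal entries $f_{ij}/\pi_i$ has invariant distribution $\pi$. Let $D$ be its deviation matrix. If $g:E\to{\mathbb R}$ satisfies $\sum_i\pi_ig_i=0$, then $\psi:=Dg$ solves $Q\psi=-g$, so that
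\[
\GEN\psi_J=-Ng_J+O(|X|),\qquad\GEN(X^2\psi_J)=-NX^2g_J+O\big(N+N|X|+|X|^3\big).
\]
Taking expectations, we obtain $\E g_J=O(N^{-1/2})$ and $\E[X^2g_J]=O(N^{1/2})$. The first estimate gives the claim on $K$. Finally, $\E\,\GEN(Y^2)=0$ reads
\[
2\,\E\big[(1+h_J)X(X+\chi_J)\big]=\E\Big[\lambda_J+M+\sum_{j\ne J}q_{Jj}(M)(\chi_j-\chi_J)^2\Big].
\]
By the two estimates, and since $\sum_i\pi_ih_i=h$, the left-hand side is $2(1+h)\E X^2+O(\sqrt N)$. The right-hand side is $N(2+\Sigma)+O(\sqrt N)$.
\end{proof}

{\it The ladder.} Let $E=\{0,\ldots,H\}$, $\kappa>0$ and $0<h'<H$. Take $f_{i,i+1}=f_{i+1,i}=\kappa/(2H)$ and $\chi_i=-2h'i/\kappa$. Then $\sum_ie_i^+=h'/H<1$, $h=h'$ and $\Sigma=4h^2/\kappa$. Lemma \ref{lem:fixed} gives
\begin{equation}\label{eq:ladder}
\frac{\E(M-N)^2}N\to\frac{1+2h^2/\kappa}{1+h},\qquad\frac KN\to\kappa.
\end{equation}
This model describes $H$ sites that are filled in a fixed order. It satisfies \eqref{eq:db} with $\ell_i=i$ and $m_i=\pi_iN^{-i}$.

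\vb

{\it Nested cycles.} The next circulation is modelled on the nested hysteresis of \cite{OH}. Let $E=\{0,1\}^\ell$, where $i_k=1$ means that site $k$ is occupied. For small $\varepsilon>0$ put $\beta_k:=\varepsilon^{\ell+1-k}$ and $\chi_i:=-\sum_k\beta_ki_k$. For each $k$, and each configuration of the sites above $k$, consider the cycle that starts with sites $1,\ldots,k$ empty, fills them in this order, and then empties them in the same order. Give this cycle the flow $(1-\sqrt\varepsilon)/\beta_k$, and let $f$ be the sum of all these cycles.

In such a cycle, flow times $|\chi_j-\chi_i|$ equals $1-\sqrt\varepsilon$ for the two steps at site $k$, and is $O(\varepsilon)$ for the other steps. Taken over all cycles, the steps of the first kind are as follows: every state but the full one fills its lowest empty site, and every state but the empty one empties its lowest occupied site. In particular $f$ is irreducible, and
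\[
e_i=(1-\sqrt\varepsilon)\big(1_{\{i\text{ full}\}}-1_{\{i\text{ empty}\}}\big)+O(\varepsilon),
\]
so that $\sum_ie_i^+<1$ for small $\varepsilon$. Moreover,
\begin{equation}\label{eq:nested}
h\to2^\ell-1,\qquad\Sigma\to0\qquad\text{as }\varepsilon\downarrow0.
\end{equation}
The transitions whose rate is proportional to $n$ are exactly those that fill a site.

\subsection{A growing number of states}
When the ladder grows with $N$, Lemma \ref{lem:fixed} no longer applies. We use a variant that can be solved explicitly.

\begin{lemma}\label{lem:grow}
Let the integer $H$ and the number $\beta$ depend on $N$, with $H\to\infty$, $H=o(N)$ and $0<\beta\le2/H$. Then there are affine models with $H+1$ states and $\mu=1$ for which
\[
\E(M-N)^2\sim\hat v:=N\,\frac{1+\beta H}{1+H},\qquad K\le(2+o(1))\frac{HN}\beta.
\]
\end{lemma}

\begin{proof}
Let $E=\{0,\ldots,H\}$ and $L\ge1$. Take $\lambda_0=LN$, $\lambda_i=0$ for $i>0$, and
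\[
q_{i,i+1}=\frac{Ln}\beta\quad(i<H),\qquad q_{i,i-1}=\frac{LN}\beta\quad(0<i<H),\qquad q_{H,H-1}=\frac N\beta.
\]
We first let $L\to\infty$ with $N$ fixed. The measure given by $\nu_i:=Lp_i$ for $i<H$ and $\nu_H:=p_H$ is invariant for the chain in which all rates out of the states with $i<H$ are divided by $L$. That chain is well defined and irreducible for $L=\infty$ too. For every $L$, the function $n+\beta(H-i)$ has bounded jumps and drift at most $N-n$, and the jump rates grow linearly in $n$. As in Lemma \ref{lem:fixed}, the stationary fourth moments are then bounded uniformly in $L$. Hence $\nu$ converges, along with its second moments, to the invariant measure for $L=\infty$ with $\sum_n\nu_H(n)=1$. Denoting the limit by $\nu$ as well, we have
\[
\E(M-N)^2\to\sum_n(n-N)^2\nu_H(n),\qquad K\to\frac{2N}\beta\sum_{i=1}^H\sum_n\nu_i(n).
\]
It suffices to prove the claims for these limits, as $L$ can then be chosen large depending on $N$.

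Put $y:=n/N$. Balance between levels $n$ and $n+1$, and for the set $\{(n,j):j\le i\}$ with $i<H$, gives
\begin{equation}\label{eq:rec}
N\nu_0(n)=(n+1)\nu_H(n+1),\qquad\nu_{i+1}(n)=y\nu_i(n)+\beta\big(\nu_0(n)-y\nu_H(n)\big).
\end{equation}
Solving the second recursion, we find $\nu_0(n)=(1+\phi(y))\nu_H(n)$, where
\[
\phi(y):=\frac{(1-\beta)(1-y^H)}{y^H+\beta(1+y+\cdots+y^{H-1})}.
\]
Therefore $\nu_H(n+1)/\nu_H(n)=(1+\phi(y))N/(n+1)$.

Write $x=n-N$, and note that $\hat v\to\infty$ and $1/(2\hat v)\le H/N\le3/\hat v$. For $|x|\le\hat v^{3/5}$, a Taylor expansion gives
\[
\log\frac{\nu_H(n+1)}{\nu_H(n)}=-\frac x{\hat v}+O\Big(\frac{x^2}{\hat v^2}+\frac1{\hat v}\Big).
\]
Uniformly on this range, $\nu_H(n)$ is thus proportional to $(1+o(1))e^{-x^2/(2\hat v)}$. Since $\beta H\le2$, we have $\phi(y)\ge(1-\beta)(1-y^H)/3$ for $y\le1$, and $\phi(y)\le-(1-\beta)(1-y^{-H})/3$ for $y\ge1$. Beyond the range, each step away from $N$ therefore multiplies $\nu_H$ by at most $1-c\hat v^{-2/5}$, for an absolute $c>0$. The tails are negligible, and $\sum_nx^2\nu_H(n)\sim\hat v$.

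By \eqref{eq:rec}, $\nu_i(n)$ is monotone in $i$, so it is at most $\max\{\nu_0(n),\nu_H(n)\}$. We have $\sum_n\nu_0(n)=N^{-1}\sum_nn\nu_H(n)\to1$, and $\nu_0(n)/\nu_H(n)\to1$ uniformly for $|x|\le\hat v^{3/5}$. Hence $\sum_n\max\{\nu_0(n),\nu_H(n)\}\to1$, which gives the bound on $K$.
\end{proof}

We can now state our second main result. By a \emph{promoter with $\ell$ binding sites} we mean an affine model with $E\subset\{0,1\}^\ell$, in which each background jump either fills one site, at a rate proportional to $n$, or empties one site, at a constant rate.

\begin{theorem}\label{thm:sharp}
{\rm(1)} Let ${\mathcal V}(N,d,\kappa)$ be the infimum of $\E(M-N)^2$ over all affine models with at most $d$ background states and $K\le\kappa\mu N$. Along any sequence of triples $(N,d,\kappa)$ with $NF(d,\kappa)\to\infty$,
\[
{\mathcal V}(N,d,\kappa)\sim NF(d,\kappa).
\]
{\rm(2)} Fix $\ell\ge1$. As $N\to\infty$, the infimum of $\E(M-N)^2/N$ over all promoters with $\ell$ binding sites tends to $2^{-\ell}$. The infimum over those that satisfy detailed balance with $\ell$ sites tends to $1/(\ell+1)$.
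\end{theorem}

\begin{proof}
All lower bounds follow from Thm.\ \ref{thm:lower}, as $F(d,\kappa)$ is nonincreasing in $d$ and a promoter has at most $2^\ell$ states. The first upper bound in (2) follows from Lemma \ref{lem:fixed} and \eqref{eq:nested}. The second follows from \eqref{eq:ladder} with $H=\ell$, $h\uparrow\ell$ and $\kappa\to\infty$.

For the upper bound in (1) we may pass to subsequences, and so assume that $F=F(d,\kappa)$, $h_\star$ and $\kappa$ converge in $[0,\infty]$.

Suppose first that $F$ has a positive limit. By \eqref{eq:hstar}, the limit $h_\infty$ of $h_\star$ is finite. If $h_\infty=0$, then $F\to1$ and the M/M/$\infty$ queue suffices. Otherwise the limit $\kappa_\infty$ of $\kappa$ is positive, again by \eqref{eq:hstar}, and eventually $d-1\ge\lceil h_\infty\rceil$. We use \eqref{eq:ladder} with $H=\lceil h_\infty\rceil$ and with parameters that increase to $h_\infty$ and $\kappa_\infty$.

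Suppose next that $F\to0$. Then $H:=\lfloor h_\star\rfloor\to\infty$, because $F\ge1/(1+h_\star)$, and $H\le2/F=o(N)$. Fix $\varepsilon\in(0,1)$ and put $\beta:=2(1+\varepsilon)H/\kappa$, so that $\beta H\le2$ by \eqref{eq:hstar}. The models of Lemma \ref{lem:grow} eventually satisfy $K\le\kappa N$, and they have $\E(M-N)^2\le(1+\varepsilon+o(1))NF$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{Discussion and an Example}\label{sec:disc}

In the scaling of \cite{ABMTT}, the background process makes of the order of $N^\alpha$ jumps per unit time, so that $\kappa$ is of order $N^{\alpha-1}$. Thm.\ \ref{thm:sharp} shows that the threshold $\alpha=1$ persists after optimizing over all affine feedback mechanisms. For $\alpha<1$, none of them improves on the Poisson variance to leading order, whatever its size. For $\alpha>1$ and fixed $d$, the optimal variance is asymptotic to $N/d$, and further speed brings no gain. If $\alpha>1$ and $d$ is of order $N^\gamma$, the optimal variance is of order
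\[
N^{1-\min\{\gamma,\,(\alpha-1)/2\}},
\]
provided that this exponent is positive.

Our model does not remove a molecule from the pool when it binds. Parts (1) and (2) of Thm.\ \ref{thm:lower} do not depend on this simplification. Suppose that state $i$ holds $\ell_i\le v^{8/9}$ molecules, which neither decay nor bind again, and let $M$ count free and bound molecules together. Then $n$ is replaced by $n-\ell_i$ in the departure rate and in \eqref{eq:order}, and the proof carries over because $n-\ell_i=N(1+O(\delta))$ on the window. The proof does use that arrivals leave the background state unchanged, and that free molecules decay at the same rate in all background states. We make no claim for networks without these properties, nor that the exponent $8/9$ is optimal.

\subsection{A two-state example}
For $d=2$, which is the standard model of a self-repressing gene, Eqn.\ \eqref{eq:Fexp} gives $F(2,\kappa)=1/2+1/\kappa$ for $\kappa\ge6$. For $\kappa\le6$, two states are asymptotically as good as any larger number. Beyond that value size becomes a constraint, as the following values of $F(d,\kappa)$ illustrate:
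\[
\begin{array}{|c|cccc|}\hline
&\kappa=6&\kappa=30&\kappa=160&\kappa\to\infty\\\hline
d=2&0.667&0.533&0.506&0.500\\
d=4&0.667&0.400&0.278&0.250\\
d=9&0.667&0.400&0.200&0.111\\\hline
\end{array}
\]

The two-state model also shows that some correction term is needed in Thm.\ \ref{thm:lower}. Take $\mu=1$, $\lambda_1=L^2$, $\lambda_2=0$, $q_{12}(n)=L^4n$ and $q_{21}=L$. For large $L$, an empty system is refilled in a time of order $1/L$, while a second molecule is produced only at a rate of order $1/L$. Hence $\E M\to1$ and $\VAR\,M\to0$ as $L\to\infty$. The floor $1/d$ on the Fano factor applies when the mean is large compared with $d$.

\begin{thebibliography}{10}

\bibitem{AND}
D.~F. Anderson.
\newblock Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks.
\newblock arXiv:2605.15401, 2026.

\bibitem{ABMTT}
D.~Anderson, J.~Blom, M.~Mandjes, H.~Thorsdottir, and K.~de~Turck.
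\newblock A functional central limit theorem for a {M}arkov-modulated infinite-server queue.
\newblock {\em Methodol. Comput. Appl. Probab.}, 18:153--168, 2016. arXiv:1309.3962.

\bibitem{BZ}
B.~Bobrovsky and M.~Zakai.
\newblock A lower bound on the estimation error for {M}arkov processes.
\newblock {\em IEEE Trans. Automat. Control}, 20:785--788, 1975.

\bibitem{CR}
D.~Chapman and H.~Robbins.
\newblock Minimum variance estimation without regularity assumptions.
\newblock {\em Ann. Math. Statist.}, 22:581--586, 1951.

\bibitem{GSN}
R.~Grima, D.~Schmidt, and T.~Newman.
\newblock Steady-state fluctuations of a genetic feedback loop: an exact solution.
\newblock {\em J. Chem. Phys.}, 137:035104, 2012.

\bibitem{GLE}
A.~Gr\"onlund, P.~L\"otstedt, and J.~Elf.
\newblock Transcription factor binding kinetics constrain noise suppression via negative feedback.
\newblock {\em Nat. Commun.}, 4:1864, 2013.

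\bibitem{HC}
M.~Hellman and T.~Cover.
\newblock Learning with finite memory.
\newblock {\em Ann. Math. Statist.}, 41:765--782, 1970.

\bibitem{HT}
M.~Hinczewski and D.~Thirumalai.
\newblock Noise control in gene regulatory networks with negative feedback.
\newblock {\em J. Phys. Chem. B}, 120:6166--6177, 2016.

\bibitem{KKP}
H.-W. Kang, T.~Kurtz, and L.~Popovic.
\newblock Central limit theorems and diffusion approximations for multiscale {M}arkov chain models.
\newblock {\em Ann. Appl. Probab.}, 24:721--759, 2014.

\bibitem{KPK}
N.~Kumar, T.~Platini, and R.~Kulkarni.
\newblock Exact distributions for stochastic gene expression models with bursting and feedback.
\newblock {\em Phys. Rev. Lett.}, 113:268105, 2014.

\bibitem{LVP}
I.~Lestas, G.~Vinnicombe, and J.~Paulsson.
\newblock Fundamental limits on the suppression of molecular fluctuations.
\newblock {\em Nature}, 467:174--178, 2010.

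\bibitem{OH}
J.~Owen and J.~Horowitz.
\newblock Size limits the sensitivity of kinetic schemes.
\newblock {\em Nat. Commun.}, 14:1280, 2023. arXiv:2112.07777.

\bibitem{PAU}
J.~Paulsson.
\newblock Summing up the noise in gene networks.
\newblock {\em Nature}, 427:415--418, 2004.

\bibitem{TVO}
M.~Thattai and A.~van Oudenaarden.
\newblock Intrinsic noise in gene regulatory networks.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 98:8614--8619, 2001.

\end{thebibliography}

\end{document}
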